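# The Exact Price of the Horizon in Offline Opponent Modeling from Suboptimal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

**O**ffline **O**pponent **M**odeling (**OOM**) learns to respond to opponents from recorded games, most of which may have been played badly. Recent work addresses this with a horizon-truncated action-value function and asks how its horizon should be chosen. We determine the statistical cost of every horizon. Suppose that an unlabeled fraction $\rho<1/2$ of $n$ episodes is played by the best response and the rest by an arbitrary unknown policy. Suppose also that the best response stays optimal, with action gap $U$, when returns are truncated after $H$ steps. The learner has only $N$ candidates for the optimal truncated values. Up to constants depending on $\rho$, the minimax error is $\min\{1,\Psi\log N/n\}$, where

$$\Psi=U^{-2}\max_{U^{1/H}\le s\le1}\Big(\frac{s\,(1-(1-\rho)s)}{\rho}\Big)^{H}.$$

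Each step of horizon initially multiplies $\Psi$ by $1/(4\rho(1-\rho))$, and $\Psi$ later saturates at $U^{-1/\rho}$. The episode length and the number of opponents do not appear. Without truncation, the result settles offline policy learning from such data under $Q^*$-realizability and a gap. Our algorithm, **T**runcated **Q** **D**uels (**TQD**), tolerates misspecification of order $\rho^2U$, and a variant matches the best horizon without knowing it.

## 1. Introduction

An agent in a competitive environment benefits from adapting to the opponents it faces. **O**ffline **O**pponent **M**odeling (**OOM**) trains such a *self-agent* from recorded games. Its first formulation required every recorded self-agent to be a *Best Response* (BR) (Jing et al., 2024), so that imitation was enough.

Real records are ***suboptimal***. Jing et al. (2025) therefore learn a *Truncated Q*, which predicts the rewards of the next $H$ steps, and use it to refine the imitated policy. They judge it by the *No Maximization Bias* (NMB) probability, the probability that its greedy action is correct. Their analysis suggests that a longer horizon is more informative but harder to learn, and they leave the choice of $H$ open. That analysis is a one-sided bound for fitting logged returns, and it needs every input to occur many times in the data.

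We address the question behind their work: ***how much suboptimal data is needed to recover the best response, and how does the answer depend on the horizon?***

There are two difficulties. First, when experts are a minority, imitation cannot identify them, so rewards must be used. Second, a weak player may abandon a good line of play before its value is revealed, at moments that depend on the opponent in an unknown way. Offline *Reinforcement Learning* (RL) usually handles this with Bellman completeness, a model of the logging policy, or a class of density ratios. We assume none of them.

Our method, **T**runcated **Q** **D**uels (**TQD**), compares candidates in pairs. At their first disagreement, it places bets over the next $H$ steps. The bets produce a fixed amount of evidence against the pair *on every possible continuation*, and a correct candidate is unlikely to accumulate much of it. A matching construction shows that no learner extracts evidence at a higher order.

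In summary, we prove the following.

1. The minimax error is determined jointly in the horizon, gap, class size and sample size (Thm. 3.1).
2. The best horizon can be matched from data at a logarithmic cost (Thm. 4.1).
3. Agreement between the truncated greedy action and the BR is not, by itself, sufficient for learning (Prop. 4.2).

To our knowledge, the first result is new even without truncation.

## 2. Preliminaries

An episode has $T$ steps. The self-agent's *history* $x_t$ contains the in-context data describing the opponents, together with its own observations, actions and rewards so far. Opponents are drawn from a fixed population. Averaging over everything that the self-agent does not see gives an unknown kernel $P(r_t,x_{t+1}\mid x_t,a_t)$. All sets are finite but arbitrarily large, and the available actions may depend on the history. Rewards are nonnegative and sum to at most $1$ in every episode.

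A policy maps histories to distributions over actions. Let $\pi^*$ be a deterministic BR, that is, a maximizer of expected return. A history is *on-path* if $\pi^*$ reaches it with positive probability. We use two criteria:

- $\mathrm{Loss}(\pi)$ is the expected return of $\pi^*$ minus that of $\pi$.
- $\mathrm{Err}(\pi)$ is the probability that $\pi$ departs from $\pi^*$ at least once in an episode.

Thus $1-\mathrm{Err}$ is an NMB probability for a whole episode. Coupling the policies until their first difference gives $\mathrm{Loss}\le\mathrm{Err}$.

The **optimal Truncated Q** is the tuple $(Q^1,\dots,Q^H)$ defined by

$$Q^0=0,\qquad V^h(x)=\max_aQ^h(x,a),\qquad Q^h(x,a)=\mathbb E[r+V^{h-1}(x')\mid x,a].$$

We pad episodes after step $T$ with steps that have one action, no reward and value zero.

**Assumption 2.1 (Data).** Each of $n$ independent episodes is played by $\pi^*$ with probability $\rho$, and otherwise by an arbitrary unknown policy. The learner is not told which.

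**Assumption 2.2 (Truncation).** At every on-path history $x$:

1. *Losslessness:* the expected reward of $\pi^*$ over the next $H$ steps is $V^H(x)$.
2. *Gap:* $Q^H(x,\pi^*(x))\ge Q^H(x,a)+U$ for all $a\ne\pi^*(x)$.

**Assumption 2.3 (Candidates).** The learner is given a class $\mathcal F$ of at most $N$ tuples $f=(f^1,\dots,f^H)$ of $[0,1]$-valued functions. Some $f_\circ\in\mathcal F$ satisfies $\|f_\circ^h-Q^h\|_\infty\le\xi:=\rho^2U/128$ for all $h$.

For $H=T$, losslessness is automatic and $Q^H$ is the usual $Q^*$. We set $f^0=0$ and write $\pi_f$ for the greedy policy of $f^H$, with ties broken in a fixed order. Since $2\xi<U$, the policy $\pi_{f_\circ}$ equals $\pi^*$ on-path.

Unless stated otherwise, $0<\rho<1/2$ and $0<U\le1$. Define

$$\kappa=\frac1\rho,\qquad b=\frac{(1-2\rho)^2}{4\rho(1-\rho)},\qquad \Psi(H,U)=\frac1{U^2}\max_{U^{1/H}\le s\le1}\Big(\frac{s(1-(1-\rho)s)}{\rho}\Big)^{H},\tag{1}$$

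with $\Psi(0,U)=U^{-2}$. Related work is discussed in Sec. A.

## 3. Methodology

TQD consists of a pairwise comparison (Sec. 3.1) and a selection rule (Sec. 3.2). Sec. 3.3 states its optimality.

### 3.1. Truncated Q Duels

Fix two candidates and one logged episode, and put $u=U/4$.

**Open the duel.** Let $\tau$ be the first step at which the two policies recommend different actions. There is no duel unless $\tau$ exists and all earlier logged actions agree with both policies.

The *optimism* of $f$ against $g$ is $(f^H-g^H)(x_\tau,\pi_f(x_\tau))$. A duel takes place if the larger of the two optimisms is at least $u$. Its owner is the *claimant*, denoted $f$, and the other candidate is the *skeptic*, denoted $g$. Ties are broken in a fixed order.

**Follow the claimant.** For $0\le j\le H$, evaluate both candidates at the claimant's action:

$$f_j=f^{H-j}(x_{\tau+j},\pi_f(x_{\tau+j})),\qquad g_j=g^{H-j}(x_{\tau+j},\pi_f(x_{\tau+j})).$$

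Let $\Delta_j=f_j-g_j$ and $S_j=\max_{i\le j}\Delta_i$. Then $u\le S_j\le1$ and $\Delta_H=0$.

Let $J\in\{0,\dots,H\}$ count the consecutive logged actions from step $\tau$ that agree with $\pi_f$, capped at $H$. Put $I=\mathbb 1\{J=H\}$.

**Set the stakes.** Let

$$\lambda=\frac{b}{96\kappa^3\Psi(H,u)},\qquad w_0=\frac{\lambda}{S_0}.$$

For $1\le j<H$, define

$$q_j=1-\frac{S_{j-1}}{S_j},\qquad \theta_j=\frac{12\kappa^2w_{j-1}+8\kappa\xi}{S_j},\qquad w_j=w_{j-1}\big(1+(1+\theta_j)(\kappa-1)q_j\big).\tag{2}$$

The stake $w_j$ is determined by $x_{\tau+j}$. It rises only when $\Delta_j$ sets a new record.

**Charge the candidates.** Let $w$ and $S$ be the values of $w_j$ and $S_j$ at $j=\min\{J,H-1\}$. Compute

$$\begin{aligned}
\Lambda_1&=\sum_{j<J}w_j(f_j-r_{\tau+j}-f_{j+1})-w^2-2\xi w,\\
\Lambda_2&=wS(\rho-I)-w^2,\\
\Lambda_3&=\sum_{j<J}w_j(r_{\tau+j}+g_{j+1}-g_j)-w^2-2\xi w.
\end{aligned}\tag{3}$$

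The claimant is charged $(\Lambda_1+\Lambda_2)/2$ and the skeptic is charged $\Lambda_3/2$. Both charges are zero if there is no duel.

Here $\Lambda_1$ tests whether the claimant promised too much, and $\Lambda_3$ tests whether the skeptic allowed too little. The term $\Lambda_2$ tests whether logged players abandon the claimant's policy more often than they could abandon the BR.

### 3.2. Policy Selection

**Algorithm 1** **T**runcated **Q** **D**uels

1. For every pair $f\ne g$ in $\mathcal F$, run Sec. 3.1 on every episode.
2. Let $C(f,g)$ be the total charge to $f$ in its duels with $g$.
3. Return $\hat\pi=\pi_{\hat f}$, where $\hat f$ minimizes $\max_{g\ne f}C(f,g)$.

Given the candidates' values and greedy actions, this takes $O(N^2nT)$ operations.

### 3.3. The Optimality of TQD

**Theorem 3.1.** *For every $\rho\in(0,1/2)$ there are constants $c_\rho,C_\rho>0$ such that, for all $T\ge H\ge2$, $U\le(1-2\rho)/8$, $N\ge4$ and $n\ge1$,*

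$$c_\rho R\ \le\ \inf_{\hat\pi}\sup\mathbb E\,\mathrm{Loss}(\hat\pi)\ \le\ \inf_{\hat\pi}\sup\mathbb E\,\mathrm{Err}(\hat\pi)\ \le\ C_\rho R,\qquad R=\min\Big\{1,\frac{\Psi(H,U)\log N}{n}\Big\}.$$

*The infima are over all learners, and the suprema are over all instances satisfying Assumptions 2.1–2.3.*

This follows from two explicit bounds.

**Theorem 3.2.** *Under Assumptions 2.1–2.3, for every $\delta\in(0,1)$, TQD satisfies with probability at least $1-\delta$*

$$\mathrm{Err}(\hat\pi)\le\frac{7000}{\rho^4(1-2\rho)^2}\cdot\frac{\Psi(H,U/4)\log(2N/\delta)}{n}.\tag{4}$$

**Theorem 3.3.** *In the parameter range of Thm. 3.1, every learner satisfies*

$$\sup\mathbb E\,\mathrm{Loss}(\hat\pi)\ge\min\Big\{\frac{1-2\rho}{64},\ \frac{\lfloor\log_4N\rfloor}{16\rho n}\,\Psi\Big(H-2,\frac{8U}{1-2\rho}\Big)\Big\}.\tag{5}$$

*This holds even with exact realizability, at most two actions per history, and non-experts who make at most two mistakes per episode.*

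The proofs are in Secs. B.2–B.4.

## 4. Analysis

This section examines the consequences of Thm. 3.1 and the role of its assumptions. All answers are mathematical, and no experiments are reported.

**Question 1.** *How does the cost grow with the horizon?*

The quadratic in Eq. (1) peaks at $s=1/(2-2\rho)$. Hence

$$\Psi(H,U)=\begin{cases}U^{-2}\,\big(4\rho(1-\rho)\big)^{-H},&U\le(2-2\rho)^{-H},\\[4pt] U^{-1}\Big(\dfrac{1-(1-\rho)U^{1/H}}{\rho}\Big)^{H},&\text{otherwise.}\end{cases}$$

In the first regime the growth is exponential. An extra step lowers $\Psi$ exactly when it multiplies the gap by more than $1/(2\sqrt{\rho(1-\rho)})$. This threshold is $1.25$ for $\rho=0.2$.

In the second regime, $\Psi$ increases to $U^{-1/\rho}$ as $H\to\infty$. Arbitrarily long horizons are therefore learnable, but the suboptimality of the data enters the exponent. For $\rho\le1/4$, $U=1/32$ and long horizons, Eq. (5) shows that a small constant loss requires $2^{\Omega(1/\rho)}$ episodes, even with four candidates.

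**Question 2.** *Can the horizon be chosen from the dataset?*

Let $H_0$ be the smallest horizon such that losslessness holds for every $H\in[H_0,T]$. It exists because $T$ is lossless. For $H\ge H_0$, let $U_H\in[0,1]$ be the largest valid gap, and set $\Psi(H,0)=\infty$.

**Theorem 4.1.** *Let Assumption 2.1 hold. Let $\mathcal F$ consist of at most $N$ tuples $(f^1,\dots,f^T)$ and contain $(Q^1,\dots,Q^T)$. There is a learner, given only the data, $\rho$, $\delta$ and $\mathcal F$, such that with probability at least $1-\delta$,*

$$\mathrm{Err}(\hat\pi)\le C_\rho\min_{H_0\le H\le T}\Psi(H,U_H)\cdot\frac{\log\big(2NT(2+\log_2n)/\delta\big)}{n}.$$

The learner knows neither the gaps nor which horizons are lossless. In this model, the theorem answers the horizon-selection question of Jing et al. (2025). The proof is in Sec. B.5.

**Question 3.** *Is it enough that the truncated greedy action is always the BR action?*

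No. The gap condition alone guarantees this agreement on-path, but it does not make learning possible.

**Proposition 4.2.** *If losslessness is removed from Assumption 2.2, the minimax loss is at least $(1-2\rho)/8$ for every $n$. This holds already for $H=2$, $T=4$, $U=1/8$ and $N=2$.*

The proof is in Sec. B.6.

**Question 4.** *Must the data contain entirely optimal episodes?*

Optimal segments suffice for accuracy along the logged distribution.

**Proposition 4.3.** *Let Assumption 2.3 hold. At every history reached by the logging policy, suppose that Assumption 2.2 holds and that the next $H$ logged actions follow $\pi^*$ with probability at least $\rho$. Run TQD without requiring agreement of the logged actions before $\tau$. With probability at least $1-\delta$, the right side of Eq. (4) bounds the probability that a fresh logged episode visits a history where $\hat\pi\ne\pi^*$.*

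A player who errs with probability at most $\epsilon$ per step follows $\pi^*$ for $H$ steps with probability at least $(1-\epsilon)^H$, however large $T$ is. The proof is in Sec. B.6.

**Question 5.** *What makes the problem expensive?*

The cost needs both a minority of experts and an unknown logging policy.

If $\rho>1/2$, ignore rewards and hold a duel whenever the log follows both policies up to their first disagreement. Charge each candidate $B(\rho-\mathbb 1\{\text{its action is played}\})-B^2$, with $B=(2\rho-1)/4$. The two charges sum to at least $(2\rho-1)^2/8$. The argument of Sec. B.3 then gives $\mathrm{Err}=O\big(\log(2N/\delta)/((2\rho-1)^2n)\big)$.

If the logging policy is known, use trajectory importance weights clipped at $1/\rho$. The resulting return estimates are unbiased for $\pi^*$ and are not biased upward for any candidate. Bernstein's inequality gives expected loss $O(\sqrt{\log(2N)/(\rho n)})$.

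## 5. Discussion

**Summary.** We determined the minimax cost of learning a BR from a minority of expert episodes when only its truncated values are modeled. The cost grows exponentially for short horizons and saturates for long ones. TQD attains it at every horizon, and its adaptive variant competes with the best horizon.

**Limitations and future work.** Our $\rho$ is a fraction of expert episodes. It implies an Optimal Ratio of at least $\rho$ in the sense of Jing et al. (2025), but the converse fails. We model optimal truncated values, whereas their network fits logged returns, so our results do not analyze their implementation.

Test opponents may be individually unseen, but they come from the training population. Logged players may use only the recorded history. Losslessness at short horizons rules out short-term sacrifices, although $H=T$ is always available. Finally, we have not optimized the constants in $\rho$ or treated $\rho=1/2$ sharply, and TQD enumerates pairs of candidates.

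## A. Related Work

**OOM and truncated horizons.** The setting, Truncated Q, the NMB criterion and the horizon-selection question come from Jing et al. (2025). Fixed-horizon values were studied by De Asis et al. (2020). Jiang et al. (2015) and Laidlaw et al. (2023) explain benefits of short effective horizons. Nidadala & Guthi (2026) describe information that truncation can lose.

**Offline RL with realizability.** Positive results use Bellman completeness (Chen & Jiang, 2019), realizable density ratios (Zhan et al., 2022; Chen & Jiang, 2022), pushforward coverage (Xie & Jiang, 2021), or linear values for all policies (Tkachuk et al., 2024).

Foster et al. (2022) show that realizability and concentrability do not suffice. Jia et al. (2024) prove an exponential-in-horizon lower bound for evaluation from trajectories. Liu et al. (2026) show that, under partial coverage, even $Q^*$-realizability with completeness is insufficient in general. We use the stronger coverage supplied by a fraction of expert play and obtain matching bounds for policy learning. Those bounds stay finite as the horizon grows.

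**Imitation and mixed data.** Foster et al. (2024) give horizon-independent guarantees for purely expert data. Rashidinejad et al. (2021) interpolate between imitation and offline RL in the tabular case. Their change of behavior at concentrability $2$ in bandits is the precedent for our threshold $\rho=1/2$.

**Techniques.** Selection by pairwise tests is classical (Birgé, 2006). It is used for value functions by Xie & Jiang (2021) and van der Laan et al. (2026). Testing by betting follows Shafer & Vovk (2019), and trading against a running maximum follows the pathwise Doob inequalities of Acciaio et al. (2013).

Hiding types in a large observation space follows Foster et al. (2022) and Jia et al. (2024). Robins & Ritov (1997) use a related idea for unknown propensities. Our technical contributions are the stake rule (2), its coupling with the coverage test, and the matching finite-horizon analysis.

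## B. Detailed Theoretical Analysis

### B.1. Explanations of Notations

| Notation | Description |
|---|---|
| $\phi(q)$ | $(1-q)(1+(\kappa-1)q)$ for $q\in[0,1)$ |
| $q^*$ | $(\kappa-2)/(2\kappa-2)$, the maximizer of the concave function $\phi$ |
| $b$ | $\phi(q^*)-1=(\kappa-2)^2/(4\kappa-4)$, which lies between $\kappa(1-2\rho)^2/4$ and $\kappa/4$ |
| $U$-feasible sequence | Numbers $q_i\in[0,1)$ with $\prod_i(1-q_i)\ge U$ |
| $M_H(U)$ | The maximum of $\prod_{i=1}^H\phi(q_i)$ over $U$-feasible sequences, with $M_0=1$ |

### B.2. Properties of $\Psi$ and Proof of Thm. 3.1

**Lemma B.1.**

1. *$\Psi(H,U)=M_H(U)/U^2$, and a constant sequence attains $M_H(U)$.*
2. *$\Psi(H-1,U)\le\Psi(H,U)\le(1+b)\Psi(H-1,U)$.*
3. *If $U\le U'\le1$, then $\Psi(H,U')\le\Psi(H,U)\le(U'/U)^\kappa\,\Psi(H,U')$.*
4. *Every $U$-feasible sequence of length $m\le H$ satisfies $\sum_{j=1}^m q_j\prod_{i<j}\phi(q_i)\le M_H(U)/b$.*

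*Proof.* Put $y_i=-\log(1-q_i)$. Feasibility becomes $\sum_iy_i\le\log(1/U)$, and $\log\phi(q_i)=\psi(y_i)$, where

$$\psi(y)=-y+\log\big(\kappa-(\kappa-1)e^{-y}\big).$$

This function is concave, with $\psi(0)=0$ and $\psi'(0)=\kappa-2$. Jensen's inequality and the substitution $s=1-q$ give (1).

For (2), append a zero to a sequence or delete one entry.

The first inequality in (3) is immediate. For the second, lower the $y_i$ by at most $\log(U'/U)$ in total to make them $U'$-feasible. This lowers $\sum_i\psi(y_i)$ by at most $(\kappa-2)\log(U'/U)$.

For (4), fix $j$ and replace $q_i$ by $q^*q_i$ for all $i\ge j$. The sequence stays feasible, and concavity gives $\phi(q^*q_i)\ge1+bq_i$. Therefore

$$\prod_{i<j}\phi(q_i)\le M_H(U)\,G_j,\qquad G_j:=\prod_{i=j}^m(1+bq_i)^{-1}.$$

Since $bq_jG_j=G_{j+1}-G_j$ and $G_{m+1}=1$, summing over $j$ proves (4). $\square$

*Proof of Thm. 3.1.* TQD does not depend on $\delta$. Integrating Eq. (4) thus bounds its expected error, with $1+\log(2N)$ in place of $\log(2N/\delta)$. By Lemma B.1(2) and (3), both $\Psi(H,U/4)$ and $\Psi(H-2,8U/(1-2\rho))$ are within factors depending only on $\rho$ of $\Psi(H,U)$. Now apply Thms. 3.2 and 3.3 and $\mathrm{Loss}\le\mathrm{Err}\le1$. $\square$

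### B.3. Proof of Thm. 3.2

The first lemma is deterministic.

**Lemma B.2.** *In every duel, all stakes are at most $1/2$, and the two charges sum to at least $\lambda\rho/4$.*

*Proof.* Write $\Psi_u=\Psi(H,u)$, and note that $\xi=u/(32\kappa^2)$.

**Step 1: the stakes stay small.** The sequence $(q_j)$ is $u$-feasible, because $\prod_{i\le j}(1-q_i)=S_0/S_j\ge u$. Put

$$z_j=\frac{w_j}{S_j},\qquad \bar z_j=u^{-2}\prod_{i=1}^{j}\phi(q_i)\le\Psi_u.$$

We prove $z_j\le2\lambda\bar z_j$ by induction. We have $z_0\le\lambda\bar z_0$, and Eq. (2) gives

$$z_j=z_{j-1}(1-q_j)\big(1+(1+\theta_j)(\kappa-1)q_j\big)\le z_{j-1}\,\phi(q_j)\,e^{\kappa\theta_jq_j}.$$

Suppose that the claim holds before index $j$. Use $w_{i-1}/S_i\le z_{i-1}$, the inequality $q_i/S_i\le1/S_{i-1}-1/S_i$, and Lemma B.1(4) to obtain

$$\sum_{i=1}^j\kappa\theta_iq_i\le24\kappa^3\lambda\sum_{i=1}^j\bar z_{i-1}q_i+\frac{8\kappa^2\xi}{u}\le\frac{24\kappa^3\lambda\Psi_u}{b}+\frac14=\frac12.$$

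Hence $z_j\le e^{1/2}\lambda\bar z_j$, which completes the induction. It follows that

$$w_j\le z_j\le\frac{b}{48\kappa^3}\le\frac12,\qquad \theta_j\le\frac{b}{4\kappa}+\frac1{4\kappa}\le1.$$

**Step 2: a potential never decreases.** Set $w_{-1}=0$, and define

$$d_j=w_j-w_{j-1},\qquad A_j=\sum_{i=0}^j d_iS_i,\qquad \Phi_j=A_j-(1-\rho)w_jS_j-3w_j^2-4\xi w_j.$$

Since $S_0\ge u$ and $\Psi_u\ge u^{-2}$,

$$\Phi_0\ge\lambda\Big(\rho-3\lambda\Psi_u-\frac{4\xi}{u}\Big)=\lambda\Big(\rho-\frac{b}{32\kappa^3}-\frac1{8\kappa^2}\Big)\ge\frac{\lambda\rho}{2}.$$

For $j\ge1$, direct subtraction gives

$$\Phi_j-\Phi_{j-1}=d_j\big(\rho S_j-3(w_j+w_{j-1})-4\xi\big)-(1-\rho)w_{j-1}q_jS_j.$$

As $\theta_j\le1$, we have $w_j+w_{j-1}\le2\kappa w_{j-1}$. Thus $3(w_j+w_{j-1})+4\xi\le\rho S_j\theta_j/2$. Substituting $d_j=w_{j-1}(1+\theta_j)(\kappa-1)q_j$ yields

$$\Phi_j-\Phi_{j-1}\ge(1-\rho)w_{j-1}q_jS_j\big[(1+\theta_j)(1-\theta_j/2)-1\big]\ge0.$$

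**Step 3: the charges dominate the potential.** Let $k=\min\{J,H-1\}$. Whenever $d_j>0$, we have $\Delta_j=S_j$. Summation by parts therefore gives

$$X:=\sum_{j<J}w_j(\Delta_j-\Delta_{j+1})=A_k-w\Delta_J.$$

If $I=1$, then $\Delta_J=0$. If $I=0$, then $\Delta_J\le S$. In both cases,

$$X+wS(\rho-I)\ge A_k-(1-\rho)wS.$$

Adding the three lines of Eq. (3) now gives $\Lambda_1+\Lambda_2+\Lambda_3\ge\Phi_k\ge\lambda\rho/2$. $\square$

**Lemma B.3.** *Against any fixed candidate, the charge $c$ to $f_\circ$ in one episode satisfies $\mathbb Ee^c\le1$.*

*Proof.* The opening of a duel and the two roles are determined by $x_\tau$. We condition on this history.

**A pathwise inequality.** Let $Z_0,\dots,Z_J\in[0,1]$, and put $v_j=w_j-2w_j^2Z_j\in[0,w_j]$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$\log\big(1+v_j(Z_{j+1}-Z_j)\big)\ge w_j(Z_{j+1}-Z_j)-w_j^2(Z_{j+1}^2-Z_j^2).$$

The stakes are nondecreasing, so summation by parts gives $\sum_{j<J}w_j^2(Z_{j+1}^2-Z_j^2)\le w^2$. Hence

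$$\exp\Big(\sum_{j<J}w_j(Z_{j+1}-Z_j)-w^2\Big)\le\prod_{j<J}\big(1+v_j(Z_{j+1}-Z_j)\big).\tag{6}$$

Suppose that $Z_j$ is determined by $x_{\tau+j}$ and that, on $\{j<J\}$,

$$\mathbb E[Z_{j+1}\mid x_{\tau+j},a_{\tau+j}]\le Z_j.\tag{7}$$

The event $\{j<J\}$ is determined by $(x_{\tau+j},a_{\tau+j})$. The product in Eq. (6) is then the final value of a nonnegative supermartingale, so its expectation is at most $1$.

**The value tests.** Let $\pi$ be the claimant's policy, and define

$$Y_j=\sum_{i<j}r_{\tau+i}+Q^{H-j}(x_{\tau+j},\pi(x_{\tau+j}))\in[0,1].$$

Replacing $Q$ by $f_\circ$ changes $\sum_{j<J}w_j(Y_{j+1}-Y_j)$ by at most $2\xi w$, again by summation by parts.

If $f_\circ$ is the skeptic, the Bellman equation and $Q^h\le V^h$ give Eq. (7) for $Z=Y$. Thus $\mathbb Ee^{\Lambda_3}\le1$.

If $f_\circ$ is the claimant, then $x_\tau,\dots,x_{\tau+J}$ are on-path, and $\pi=\pi^*$ on them. Losslessness at $x_\tau$ forces $\pi^*(x_{\tau+j})$ to maximize $Q^{H-j}(x_{\tau+j},\cdot)$ on every on-path continuation. The increments of $Y$ therefore have conditional mean zero. So Eq. (7) holds for $Z=1-Y$, and $\mathbb Ee^{\Lambda_1}\le1$.

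**The coverage test.** Let $f_\circ$ be the claimant. On $\{J\ge j\}$, the history $x_{\tau+j}$ is on-path. Its actions have likelihood $1$ under the expert and at most $1$ under the other policy. The posterior probability of the expert is thus at least $\rho$, so

$$\mathbb P(I=1\mid x_{\tau+j})\ge\rho\quad\text{on }\{J\ge j\}.\tag{8}$$

The numbers $B_j=w_jS_j$ are nondecreasing and determined by $x_{\tau+j}$. With $B_{-1}=0$,

$$wS=\sum_{j=0}^{H-1}(B_j-B_{j-1})\mathbb 1\{J\ge j\}.$$

Eq. (8) gives $\mathbb E[wS(\rho-I)]\le0$. Since $e^{\Lambda_2}\le1+wS(\rho-I)$, we obtain $\mathbb Ee^{\Lambda_2}\le1$.

Finally, $e^{(\Lambda_1+\Lambda_2)/2}\le(e^{\Lambda_1}+e^{\Lambda_2})/2$ and $e^{\Lambda_3/2}\le(1+e^{\Lambda_3})/2$. $\square$

*Proof of Thm. 3.2.* Let $\ell=\log(2N/\delta)$, and let $n_f$ count the duels between $f$ and $f_\circ$.

At an on-path disagreement, the two optimisms sum to at least $U-2\xi\ge2u$. Every expert episode containing a disagreement therefore produces a duel. Thus $n_f$ is binomial with success probability at least $\rho\,\mathrm{Err}(\pi_f)$, and

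$$\mathbb Ee^{-n_f}\le e^{-n\rho\,\mathrm{Err}(\pi_f)/2}.$$

Lemma B.3 and independence give $\mathbb Ee^{C(f_\circ,f)}\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $f\ne f_\circ$ satisfies

$$C(f_\circ,f)\le\ell,\qquad n\rho\,\mathrm{Err}(\pi_f)\le2(n_f+\ell).\tag{9}$$

If $\hat f=f_\circ$, the error is zero. Otherwise, the selection rule also gives $C(\hat f,f_\circ)\le\ell$. Lemma B.2 then implies $n_{\hat f}\lambda\rho/4\le2\ell$, and so

$$\mathrm{Err}(\hat\pi)\le\frac{18\ell}{\lambda\rho^2n}=\frac{1728\,\kappa^5\,\Psi(H,u)\,\ell}{bn}.$$

The bound $b\ge\kappa(1-2\rho)^2/4$ gives Eq. (4). $\square$

### B.4. Proof of Thm. 3.3

Put $\eta=1/2-\rho$, $U'=4U/\eta\le1$ and $m=H-1$. Choose $q$ whose constant sequence attains $M_{H-2}(U')$, taking $q=0$ if $H=2$. Define

$$\alpha=\frac{q}{\rho+(1-\rho)q},\qquad \beta=\frac{U}{\eta(1-q)^{m-1}}\le\frac14.$$

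Direct calculation gives

$$\big(1-\alpha(1-\rho)\big)q=\alpha\rho,\qquad \big(1-\alpha(1-\rho)\big)(1-q)=1-\alpha=\frac{(1-q)^2}{\phi(q)}.\tag{10}$$

**Step 1: the game.** The self-agent first chooses $\mathsf A$ or $\mathsf B$. The opponent then announces a payoff or moves to one of two places:

- A *chain* of nodes $1,\dots,m$. At each node the self-agent can *play*, or *resign* for payoff $0$.
- A *trap* with two actions. One of them, the *key*, pays a specified prize, and the other pays $0$.

Once a payoff is announced, only one action remains. All payoffs are delivered at step $H$. A *fair coin* means payoff $0$ or $1$ with equal probability.

Each opponent has a type, and is *special* with probability $\eta$. In Step 3, types will be an unknown function of a visible label. The logged players can therefore use them. We define two worlds.

*World $+$.*

- Against an ordinary opponent, $\mathsf A$ gives a fair coin and $\mathsf B$ gives $1/2-U$. The logged player chooses $\mathsf A$ with probability $\rho/(1-\eta)$.
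- A special opponent has a depth $k\le m$, with $\mathbb P(k\ge j)=(1-\alpha)^{j-1}$ for $j\le m$. Action $\mathsf A$ enters the chain. Playing advances before node $k$ and gives a fair coin at node $k$. Action $\mathsf B$ enters a trap with prize $1/2-U$.
- Against a special opponent, the logged player chooses $\mathsf A$ and plays until node $k$. There it resigns with probability $1-\rho$.

*World $-$.*

- Action $\mathsf B$ always gives $1/2-U$.
- Against a special opponent, $\mathsf A$ enters a trap with prize $1/2-2U$. The logged player chooses $\mathsf B$.
- Against an ordinary opponent, $\mathsf A$ enters the chain with probability $2\eta$ and otherwise gives a fair coin. Playing at $j<m$ gives a fair coin with probability $q$ and otherwise advances. Playing at $m$ gives payoff $1$ with probability $1/2-\beta$, and $0$ otherwise.
- Against an ordinary opponent, the logged player chooses $\mathsf B$ with probability $\rho/(1-\eta)$. It resigns with probability $\alpha(1-\rho)$ at $j<m$, and with probability $1-\rho$ at $m$.

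At reachable histories, the optimal action values do not depend on the type:

| | $\mathsf A$ | $\mathsf B$ | Play at node $j$ |
|---|---|---|---|
| World $+$ | $1/2$ | $1/2-U$ | $1/2$ |
| World $-$ | $1/2-2U$ | $1/2-U$ | $1/2-(1-q)^{m-j}\beta$ |

Each $Q^h$ equals the full value when its window contains step $H$, and is zero otherwise. The world and the key therefore determine the entire Truncated Q. Since $U\le1/8$ and $\beta\le1/4$, Assumption 2.2 holds.

For every type, the logged player randomizes at no more than one on-path decision. There it follows $\pi^*$ with probability at least $\rho$. It is consequently a mixture of the form in Assumption 2.1. It makes at most two mistakes and never enters a trap.

**Step 2: the worlds are close.** Average over the type. In both worlds, the first step has the same outcomes:

- $\mathsf B$ followed by payoff $1/2-U$, with probability $1/2$;
- $\mathsf A$ followed by a fair coin, with probability $\rho$;
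- $\mathsf A$ followed by the chain, with probability $\eta$.

By Eq. (10), the worlds also agree at every node $j<m$. Resignation, a fair coin and advancement have probabilities $\alpha(1-\rho)$, $\alpha\rho$ and $1-\alpha$. At node $m$, the logged player plays with probability $\rho$ in both worlds.

Only the last coin differs, and its Kullback–Leibler divergence from a fair coin is at most $4\beta^2$. The laws of one logged episode therefore satisfy

$$\mathrm{KL}(P_-\|P_+)\le4\eta\rho(1-\alpha)^{m-1}\beta^2=\frac{\eta\rho}{4\Psi(H-2,U')}=:\gamma.\tag{11}$$

**Step 3: many contexts and opponents.** Let $d=\lfloor\log_4N\rfloor$ and $p=\min\{1,d/(2n\gamma)\}$. The initial context shows each index $i\in[d]$ with probability $p/d$. With the remaining probability, the episode has one action per step and no reward. The context also shows a label drawn uniformly from $[K]$.

Give each index an independent uniform world and key. Give each index–label pair an independent type drawn from that world's distribution. Every realization is a valid instance. One class of $4^d\le N$ candidates, indexed by the worlds and keys, realizes all of them exactly.

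Consider the $n$ logged episodes and one test episode. Their labels are distinct except with probability at most $(n+1)^2/K$. Up to this error in total variation, we may draw a fresh type in each episode. We work in that experiment.

By Eq. (11), changing the world of one index changes the data law by divergence at most $np\gamma/d\le1/2$. Pinsker's inequality bounds the total variation by $1/2$. Conditional on any test index, the learner's first action is therefore wrong with probability at least $1/4$.

The test opponent is special with probability $\eta$, independently of that action. In that case the wrong action enters a trap. The key is independent of everything observed, so the learner misses it with probability $1/2$.

Missing the key has action gap at least $1/4$, and the loss equals the expected sum of action gaps. Thus the average loss is at least

$$p\cdot\frac14\cdot\eta\cdot\frac12\cdot\frac14-\frac{(n+1)^2}{K}.$$

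Letting $K\to\infty$ and substituting $p$ proves Eq. (5). $\square$

### B.5. Proof of Thm. 4.1

Form all triples $(f,H,U)$ with $f\in\mathcal F$, $H\in[T]$ and $U\in\{2^{-k}:0\le k\le\lceil\log_2n\rceil\}$. A triple's policy is greedy for $f^H$. Let $\ell=\log(2NT(2+\log_2n)/\delta)$. The learner proceeds as follows.

1. For each triple, inspect the logged histories whose earlier actions all follow its policy. Discard it if, at any of them, its action lacks gap $U$ in $f^H$ or fails to maximize $f^h$ for some $h\ge H$.
2. For each pair of triples, run duels using their own policies and the lexicographically larger of their two parameter pairs $(H,U)$.
3. Discard any triple whose total charge against some other triple exceeds $\ell$.
4. Return the policy of a survivor with the smallest $\Psi(H,U)$, or any policy if none survives.

Let $H^*$ attain the minimum in the theorem. If $U_{H^*}<1/n$, the claim is trivial because $\Psi(H,U)\ge U^{-2}$. Otherwise, choose a grid value $U^*\in(U_{H^*}/2,U_{H^*}]$, and call $(Q,H^*,U^*)$ the true triple.

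The true triple follows $\pi^*$ on-path and passes Step 1. All its duels use horizons at least $H^*$, which are lossless. Lemma B.3 uses the gap only to identify the policy with $\pi^*$, so it applies to these duels.

As in Eq. (9), two events hold together with probability at least $1-\delta$. First, the true triple survives. Second, every triple's policy satisfies $n\rho\,\mathrm{Err}\le2(n'+\ell)$. Here $n'$ counts the episodes that follow both this policy and the true one up to a first disagreement.

Suppose that the returned triple differs from the true one, and let $(H,U)$ be the parameters of their duels. Both triples passed Step 1. At each counted disagreement, one has gap $U$ at horizon $H$ and the other is greedy at horizon $H$. Their optimisms sum to at least $U$, so all $n'$ episodes are duels.

Lemma B.2 gives $n'\le8\ell/(\lambda\rho)$. The calculation following Eq. (9) then yields $\mathrm{Err}(\hat\pi)\le C_\rho\Psi(H,U/4)\ell/n$.

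The pair $(H,U)$ belongs to one of the two triples, so Step 4 ensures $\Psi(H,U)\le\Psi(H^*,U^*)$. By Lemma B.1(3), $\Psi(H,U/4)\le8^\kappa\,\Psi(H^*,U_{H^*})$. $\square$

### B.6. Proofs of Props. 4.2 and 4.3

*Proof of Prop. 4.2.* At step 1, the self-agent chooses between two branches. One, chosen uniformly in advance, is *good*. At step 2, it sees a uniform label in $[K]$ and has three actions:

- *Resign* ends the game with no reward.
- *Cash* ends the game and immediately pays $1/8$ on the good branch and $0$ on the other.
- *Play* reveals a bit at step 3, pays $1/4$ at that step, and pays half the bit at step 4.

The bit is a fixed function of the branch and label. Draw these bits independently, with mean $p=1/(1+2\rho)$ on the good branch and $1-p$ on the other.

The tuple $(Q^1,Q^2)$ depends only on which branch is good, so two candidates suffice. Its greedy policy chooses the good branch and then plays, with gap $1/8$ at both steps. As $K\to\infty$, this policy is the BR with probability tending to one. The loss from the wrong branch tends to $(2p-1)/2\ge(1-2\rho)/4$.

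The logged player chooses a branch uniformly and never cashes. It resigns with probability $1-2\rho$ at labels with bit $1$ on the good branch, and at labels with bit $0$ on the other. In all other cases it plays. Every on-path action sequence has probability at least $\rho$, so Assumption 2.1 holds.

On either branch, a fresh label produces a play with bit $0$ with probability $1-p$. It produces a play with bit $1$ with the same probability, because $2\rho p=1-p$. Unless a label repeats, the data are therefore independent of which branch is good. As $K\to\infty$, every learner chooses the wrong branch with probability tending to $1/2$. $\square$

*Proof of Prop. 4.3.* Lemma B.2 is unchanged. In Lemma B.3, replace "on-path" by "reached by the logging policy", and consider continuations that follow $\pi^*$ from $x_\tau$. Eq. (8) now follows directly from the hypothesis.

The gap ensures that every logged episode containing a disagreement between $\pi_f$ and $\pi^*$ produces a duel. Eq. (9) therefore holds with the probability of such an episode in place of $\rho\,\mathrm{Err}(\pi_f)$. The rest of the proof of Thm. 3.2 applies unchanged. $\square$
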